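# On Sampling from the Smoothed Degree Distribution under a Rate Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The average degree estimator of Dasgupta, Kumar, and Sarlós rests on an oracle that returns a node $v$ with probability proportional to $\deg(v)+c$. We ask how many ordinary graph queries one call to this oracle is worth when the number of queries has a hard limit. For graphs with $m$ edges, average degree $d$, and arboricity at most $\alpha$, the answer is
$$\Theta\Big(1+R+\frac{L}{\ln(2+L/R)}\Big),\qquad R=\frac{\alpha}{d+c},\quad L=\ln\frac{1+m/\alpha^2}{\epsilon},$$
where $\epsilon$ is the relative error allowed at each node. The upper bound holds for every $\epsilon$. The lower bound holds down to polynomially small $\epsilon$, and much further when $\alpha\ge2$. Our sampler is a smoothed random walk that counts its own self-loops to decide when to stop. The case $c=0$ is edge sampling. There our result replaces a multiplicative overhead of $\log^3 n/\epsilon$ by an additive term of optimal order.

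**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.3 [Probability and Statistics]

**Keywords:** Smoothed random walks; Edge sampling; Arboricity; Stopping rules

## 1. INTRODUCTION

Turning samples from one distribution into samples from another is among the oldest tasks in simulation. The textbook solution, rejection sampling, pays for the largest ratio between the two distributions. In a network, where the target usually depends on degrees, a single hub makes this ratio enormous.

Our target is the *smoothed degree distribution* $\mathcal D_{\mathrm d,c}$, which gives node $v$ weight $\deg(v)+c$. Dasgupta, Kumar, and Sarlós [5] showed that a constant number of samples from it, for a well-chosen $c$, suffice to estimate the average degree. They observed that such samples are strictly more powerful than uniform ones, and also that network interfaces tend to be rate-limited. These observations suggest a question. Suppose an interface serves uniform nodes, degrees, and neighbors, but cuts us off after $Q$ queries. How large must $Q$ be for us to produce one sample from $\mathcal D_{\mathrm d,c}$?

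We want a sampler that

(i) respects the limit in every execution;

(ii) gives every node its correct probability up to a factor $1\pm\epsilon$;

(iii) needs no assumption on connectivity or mixing.

Requirements (i) and (ii) work against each other. A sampler with small expected cost cannot simply be truncated, because its rare long executions may be the only ones that reach certain nodes.

**Our results.** We give a sampler, Ballot, whose budget is the expression in the abstract (Theorem 2), and we prove a matching lower bound (Theorem 6). Some consequences follow.

* For $c=0$, the budget is at most $O(\alpha/d+\log(n/\epsilon))$. The best previous bound in terms of arboricity was $O((\alpha/d)\log^3 n/\epsilon)$, due to Eden, Ron, and Rosenbaum [7].
* For constant $\epsilon$, the optimal budget on trees and on connected planar graphs is
$$\Theta\Big(1+\frac{\log n}{\log((2+c)\log n)}\Big).$$
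At $c=0$ this closes the gap between $\Omega(\log n/\log\log n)$ and $O(\log^3 n)$ left in [7].
* If error is measured in total variation, the same formula is tight with $L=\ln(1/\epsilon)$.
* An exact sampler with a hard limit needs $\Omega(n^{1/6})$ queries, already at arboricity two.

## 2. RELATED WORK

Three lines of work bear on our question: sampling nodes by random walks, sampling edges in sublinear time, and shift-coupling of stationary sequences.

The distribution $\mathcal D_{\mathrm d,c}$ is stationary for the walk with $c$ self-loops per node [5], and for the earlier walk with uniform restarts of Avrachenkov, Ribeiro, and Towsley [2]. When only a seed node is available, the cost of node sampling is governed by the mixing time [3, 4]. We allow uniform node queries and make no mixing assumption. In this model the average degree can already be estimated with $O(\alpha/(d\epsilon^2))$ queries (see [10]), so our concern is the oracle itself.

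Pointwise accurate edge sampling was introduced by Eden and Rosenbaum [9], and improved for general graphs by Tětek and Thorup [15] and by Eden, Narayanan, and Tětek [6]. Adar and Levi [1] review the area and treat other query models. The closest work to ours is [7], which proves the upper bound quoted above, an $\Omega(\alpha/d)$ lower bound, and the lower bound for trees. The last is worded for expected cost, but its underlying statement (Proposition 4.1 of the arXiv version) concerns a fixed number of queries, which is our setting. Worst-case budgets for sampling cliques are studied, up to polylogarithmic factors, in [8].

Our stopping rule is Liggett's *extra head* rule [13] run backwards; see also Holroyd and Peres [12, Proposition 6]. That rule shifts a stationary sequence of coin flips from a typical position to a typical head. We shift from a typical head to a typical position, leaving slack because the density of heads is unknown. Our contribution is to apply this to the self-loops of the smoothed walk and to bound the length of the shift at every node.

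## 3. PRELIMINARIES

Let $\mathcal G(n,m,\alpha)$ be the class of simple graphs with $n$ nodes, $m\ge1$ edges, and arboricity at most the integer $\alpha$. That is, the edges can be covered by $\alpha$ forests. Such a graph has an orientation with out-degrees at most $\alpha$. Conversely, an *acyclic* orientation with out-degrees at most $\alpha$ implies arboricity at most $\alpha$.

Write $d=2m/n$. For $c\ge0$, let
$$\mathcal D_{\mathrm d,c}(v)=\frac{\deg(v)+c}{n(d+c)},\qquad R=\frac{\alpha}{d+c},\qquad M=\frac m{\alpha^2},\qquad\theta=\frac d{d+c}.$$

A *node query* returns an independent uniform node. For a node it has already seen, an algorithm may query the degree or the $i$th neighbor. Our lower bounds also allow adjacency queries between seen nodes. Node names and the order of adjacency lists are arbitrary.

A *sampler with budget $Q$* is given $n,m,\alpha,c$. It makes at most $Q$ queries in every execution on every input, and returns either a node it has seen or `fail`. On each graph in $\mathcal G(n,m,\alpha)$ it must fail with probability at most $1/2$. Let $q$ be its output distribution conditioned on not failing. For $0<\epsilon\le1/4$, the sampler is

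* *pointwise $\epsilon$-accurate* if $|q(v)/\mathcal D_{\mathrm d,c}(v)-1|\le\epsilon$ on the support of $\mathcal D_{\mathrm d,c}$, and $q$ vanishes elsewhere;
* *TV $\epsilon$-accurate* if $\|q-\mathcal D_{\mathrm d,c}\|_{\rm TV}\le\epsilon\theta$.

The factor $\theta$ is the natural scale, since the uniform distribution is already within distance $\theta$ of $\mathcal D_{\mathrm d,c}$. For $c=0$, returning a random edge at the sampled node gives an edge sampler of the same accuracy. Returning a random endpoint of a sampled edge gives the converse.

To treat both notions together, set
$$L=\begin{cases}\ln((1+M)/\epsilon)&\text{(pointwise)},\\ \ln(1/\epsilon)&\text{(TV)},\end{cases}\qquad\qquad\Phi=1+R+\frac L{\ln(2+L/R)}.$$

We use one outside result.

**Theorem 1** (Minsky, Papert [14]). *Let $F$ be a real polynomial of degree at most $Q$ on $\{0,1\}^J$. There is a univariate polynomial $f$ of degree at most $Q$ such that, for $j=0,\dots,J$, the value $f(j)$ is the average of $F$ over inputs of Hamming weight $j$.*

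## 4. SAMPLING UNDER A BUDGET

### 4.1 Our sampler

Consider the smoothed walk with $b$ self-loops per node, where $b$ will be a multiple of $\alpha$. Its successive visits form a simple random walk. Call a visit *marked* if at least one self-loop is taken during it. At node $v$ this has probability $b/(\deg(v)+b)$.

In stationarity, a typical visit has distribution $\mathcal D_{\mathrm d,0}$, which is hard to produce. A typical *marked* visit has distribution proportional to $\deg(v)/(\deg(v)+b)$, which is easy to produce by rejection. We therefore put each marked visit in charge of up to three visits. Every mark deposits three tokens on a stack, and every visit removes one if available. We start at a mark, choose one of its tokens, and walk until that token is removed. The counter $z$ below is the number of removals that must still precede ours.

```
Algorithm 1  Trial(c, b, s)
  v ← a uniform node
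  with probability c/(c+3b): return v
  with probability b/(deg(v)+b): return idle
  z ← uniform in {0,1,2}                    // a walk starts
  for t = 0, ..., 6s−1 do
    if z = 0 then return v
    v ← a uniform neighbor of v
    z ← z − 1
    with probability b/(deg(v)+b): z ← z + 3
  return miss
```

```
Algorithm 2  Ballot(α, c, d, L)
  R ← α/(d+c);  κ ← 2 + sqrt(L/R)
  b ← 64κα;  s ← ⌈4L / ln κ⌉
  repeat ⌈2(c+3b)/(c+d)⌉ times
    run Trial(c, b, s)
    if it returned a node then return that node
    if it was the fifth miss then return fail
  return fail
```

Raising $\kappa$ increases the number of idle trials but shortens the walks. At most five walks are ever started, so these two costs add.

**Theorem 2.** *For all $n,m,\alpha,c$ and $0<\epsilon\le1/4$, and for either notion of accuracy,* Ballot *is an $\epsilon$-accurate sampler with budget $O(\Phi)$.*

The proof is in Section 5. It goes through with a constant-factor lower estimate of $d$ and upper estimate of $m$. For TV accuracy, neither $n$ nor $m$ is used.

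### 4.2 Other samplers

Rejection sampling is exact, but needs a budget of order $(d_{\max}+c)/(d+c)$, which is linear in $n$ on a star for constant $c$.

For $c=0$, the samplers of [7] and [15] also walk from a uniform node. They choose the length of the walk uniformly in advance, so the number of possible lengths enters the cost as a factor. Their bounds are $O((\alpha/d)\log^3n/\epsilon)$ and $O((n/\sqrt m)\log(1/\epsilon))$ respectively.

The sampler of [6] is exact, with expected cost $O(n/\sqrt m)$. Cutting off its Bernoulli factory gives a budget of $O(n/\sqrt m+\log(1/\epsilon))$. Theorem 2 recovers this bound at the extreme $\alpha=\Theta(\sqrt m)$.

## 5. PROPERTIES OF OUR SAMPLER

We first compute the output distribution of a trial exactly, and then bound its bias.

For a non-isolated node $v$, let $X_0=v,X_1,\dots$ be a simple random walk. Given the walk, let $\xi_0,\xi_1,\dots$ be independent bits with $\Pr[\xi_t=1]=b/(\deg(X_t)+b)$. Define
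$$Z_t=\sum_{i=0}^t(1-3\xi_i),\qquad\sigma=\min\{t\ge0:Z_t\le0\},\qquad\delta(v)=\Pr\nolimits_v[\sigma\ge6s].$$
Put $\delta(v)=0$ for isolated $v$, and let $\bar\delta=\sum_v\deg(v)\delta(v)/(2m)$.

### 5.1 Output distribution of Trial

**Lemma 3.** *A trial returns node $v$ with probability*
$$\frac{c+\deg(v)(1-\delta(v))}{n(c+3b)}.$$

*Proof.* The first return statement contributes $c/(n(c+3b))$. It remains to count the walks that end at $v$.

For a marked path $\gamma=(v_0,\xi_0,\dots,v_t,\xi_t)$, let $W(\gamma)=\deg(v_0)\Pr_{v_0}[\gamma]$. The simple random walk is reversible with respect to the degrees, so $W$ is unchanged when $\gamma$ is reversed.

The trial starts a walk at $u$, with a specified counter value, with probability
$$\frac1n\cdot\frac{3b}{c+3b}\cdot\frac{\deg(u)}{\deg(u)+b}\cdot\frac13=\frac{\deg(u)\Pr_u[\xi_0=1]}{n(c+3b)}.$$
We therefore regard the first visit as marked. After $r$ moves the counter is $z_r=z_0-\sum_{i=1}^r(1-3\xi_i)$, and it drops by at most one per move. So a path $\gamma$ with $t<6s$ moves can be traced by a successful trial exactly when
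$$\xi_0=1,\qquad\sum_{i=1}^t(1-3\xi_i)\in\{0,1,2\},\qquad\sum_{i=r+1}^t(1-3\xi_i)>0\quad(0\le r<t).\tag{1}$$
In that case $z_0$ is determined by $\gamma$, and the trial traces $\gamma$ and returns $v_t$ with probability $W(\gamma)/(n(c+3b))$.

Let $Z_0,\dots,Z_t$ be the partial sums of the *reversed* path, with $Z_{-1}=0$. The third condition in (1) says $Z_0,\dots,Z_{t-1}>0$. Given this, the first two say that the last reversed visit is marked and $Z_{t-1}\le2$. This is equivalent to $Z_t\le0$. Hence (1) holds exactly when the reversed path has $\sigma=t$.

Summing $W(\gamma)$ over such paths that end at $v$ gives $\deg(v)\Pr_v[\sigma<6s]$. □

### 5.2 Bias of Trial

For functions on the non-isolated nodes, use the inner product $\langle f,g\rangle=\sum_v\deg(v)f(v)g(v)$. The transition operator $P$ of the simple random walk is self-adjoint with norm one. Let $U$ be multiplication by $\deg(v)/(\deg(v)+b)$, the probability that a visit is unmarked.

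One unmarked visit need not be unlikely: on a large star, about half the visits are unmarked. The next lemma controls two consecutive unmarked visits. Its proof is a weighted form of the orientation argument for the spectral radius used by Hayes [11].

**Lemma 4.** $\|UPU\|\le\rho$, *where* $\rho=\sqrt{\alpha/b}$.

*Proof.* Orient the edges with out-degrees at most $\alpha$. For any $f$, put $g=Uf$. Then
$$|\langle f,UPUf\rangle|\le2\sum_{u\to v}|g(u)g(v)|\le\sum_{u\to v}\Big(\frac{g(u)^2}\rho+\rho\,g(v)^2\Big)\le\rho\sum_v(b+\deg(v))\,g(v)^2,$$
using $\alpha/\rho=\rho b$. The last sum is $\sum_v\deg(v)^2f(v)^2/(\deg(v)+b)\le\|f\|^2$. Since $UPU$ is self-adjoint, the claim follows. □

**Lemma 5.** *If $b=64\kappa\alpha$ with $\kappa\ge1$, and $s\ge1$, then*
$$\bar\delta\le\kappa^{-s/2}\qquad\text{and}\qquad\max_v\delta(v)\le\sqrt M\,\kappa^{-s/2}.$$

*Proof.* Group the times $0,\dots,6s-1$ into pairs $(2i,2i+1)$, for $0\le i<3s$. Call a pair *clean* if neither visit is marked.

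Suppose $\sigma\ge6s$. Since $Z_0,Z_1>0$, pair $0$ is clean. Since $Z_{6s-1}>0$, there are at most $2s-1$ marks. So at least $s$ of the other $3s-1$ pairs are clean.

Fix $S\subseteq\{1,\dots,3s-1\}$ with $|S|=s$. Let $A_i=UPU$ for $i\in S$, and $A_i=P$ otherwise. By the Markov property, the probability that pair $0$ and all pairs in $S$ are clean is $(UPUg)(v)$, where
$$g=PA_1PA_2\cdots PA_{3s-1}\mathbf 1.$$
Lemma 4 gives $\|g\|\le\rho^s\sqrt{2m}$. The degree-weighted average of this probability is therefore $\langle\mathbf1,UPUg\rangle/(2m)\le\rho^s$.

For a single node, use Cauchy–Schwarz and then apply $x/(x+b)^2\le1/(4b)$ twice:
$$(UPUg)(v)=\frac1{\deg(v)+b}\sum_{w\sim v}\frac{\deg(w)g(w)}{\deg(w)+b}\le\frac{\|g\|}{\deg(v)+b}\Big(\sum_{w\sim v}\frac{\deg(w)}{(\deg(w)+b)^2}\Big)^{1/2}\le\frac{\|g\|}{4b}.$$

There are at most $8^s$ choices of $S$. Since $8\rho=\kappa^{-1/2}$ and $\sqrt{2m}/(4b)\le\sqrt M$, a union bound gives both claims. □

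### 5.3 Query complexity of Ballot

*Proof of Theorem 2.* The choice of $s$ gives $\kappa^{-s/2}\le e^{-2L}$. By Lemma 5, $\bar\delta\le\epsilon^2$. In the pointwise case we also have $\delta(v)\le\epsilon^2$ for every $v$.

*Accuracy.* The trials are independent, and whether a trial is run depends only on earlier trials. By Lemma 3, $q(v)$ is thus proportional to $c+\deg(v)(1-\delta(v))$.

In the pointwise case, $q(v)$ is within a factor $[1-\epsilon^2,(1-\epsilon^2)^{-1}]$ of $\mathcal D_{\mathrm d,c}(v)$, which suffices. In the TV case, $q$ arises from $\mathcal D_{\mathrm d,c}$ by deleting mass $\theta\bar\delta$ and renormalizing. The distance is therefore at most $\theta\bar\delta\le\epsilon\theta$.

*Failure.* A trial returns a node with probability at least $\frac34(c+d)/(c+3b)$. It is non-idle with probability at most $(c+3d)/(c+3b)$. So a non-idle trial returns a node with probability at least $1/4$.

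Consider an infinite sequence of trials. For Ballot to fail, either none of its allotted trials returns a node, or the first five non-idle trials all miss. This has probability at most $e^{-3/2}+(3/4)^5<1/2$.

*Budget.* A trial makes at most two queries before its walk, and a walk makes at most $12s$. The total is at most
$$2\Big\lceil\frac{2(c+3b)}{c+d}\Big\rceil+60s=O\Big(1+\kappa R+\frac L{\ln\kappa}\Big).$$
With $x=L/R$, we have $\ln\kappa\ge\frac12\ln(2+x)$ and $\kappa=2+\sqrt x=O(1+x/\ln(2+x))$. Hence the total is $O(\Phi)$. □

## 6. LOWER BOUNDS

In this section we assume
$$\alpha^2\le m\le\alpha n/4.\tag{2}$$
Up to constants this is the whole range of interest, since every graph has arboricity $O(\sqrt m)$ and every graph in the class has $m<\alpha n$.

**Theorem 6.** *Assume (2). For either notion of accuracy, an $\epsilon$-accurate sampler for $\mathcal G(n,m,\alpha)$ has budget $\Omega(\Phi)$ in each of the following cases:*

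*(a) $\epsilon\ge(1+M)^{-A}$, for a fixed $A\ge1$ on which the implied constant depends;*

*(b) $\alpha\ge2$ and $\ln(1/\epsilon)\le(MR^5)^{1/6}/36$.*

We use three constructions, responsible respectively for $R$, $\ln M$, and $\ln(1/\epsilon)$. Each has at most $n/2$ nodes and at most $m$ edges. We *pad* it to exactly $n$ nodes and $m$ edges by putting a subgraph of $K_{\alpha,n'-\alpha}$ on the remaining $n'\ge n/2$ nodes. By (2), this complete bipartite graph has at least $m$ edges, and its arboricity is at most $\alpha$.

The *$a$-fold blow-up* of a graph replaces each node by $a$ copies and each edge by $K_{a,a}$. It multiplies the out-degrees of an acyclic orientation by $a$.

Fix an $\epsilon$-accurate sampler with budget $Q\ge1$.

### 6.1 Dense components

The first bound is the usual hidden-component argument (compare [7, 9]).

**Lemma 7.** $Q\ge R/4$.

*Proof.* Take $\lfloor M\rfloor$ disjoint copies of $K_{\alpha,\alpha}$, with node set $C$, and pad. The mass $\mu=\mathcal D_{\mathrm d,c}(C)$ satisfies $\mu\ge|C|R/n\ge\theta/2$. Under either notion of accuracy, $q(C)\ge\mu/2$, so the sampler returns a node of $C$ with probability at least $\mu/4$. To do so, one of its node queries must land in $C$. Hence $Q|C|/n\ge\mu/4$. □

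From now on let $k=\lceil12Q/R\rceil$. By Lemma 7,
$$3\le k\le16Q/R,\qquad kR\ge12Q.\tag{3}$$

### 6.2 Deep trees

Hiding the root of a regular tree is the idea of [7]. We need a bound that is linear in $Q$ for every branching number and every blow-up. We obtain it by a mass transport argument (compare [12, Lemma 11]).

Let $T$ be the infinite $(k+1)$-regular tree with root $o$, and let $T'$ be its $\alpha$-fold blow-up. Let $B_r$ be the set of nodes of $T'$ lying over vertices within distance $r$ of $o$. Then $\alpha k^r\le|B_r|\le3\alpha k^r$. Put $H=8Q$.

**Lemma 8.** *Let $G$ be an $n$-node graph that contains $T'[B_H]$ as an induced subgraph, with no other edges at $B_{H-1}$. Name the nodes and order the adjacency lists uniformly at random. Then an algorithm with budget $Q$ returns a node of $B_0$ with probability at most $2Q\alpha/n$.*

*Proof.* Draw the answers $Y_1,\dots,Y_Q$ to the node queries in advance. Every node seen is within distance $Q-1$ of some $Y_i$. So an output in $B_0$ requires some $Y_i\in B_Q$.

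The probability that $Y_i\in B_Q$ and $Y_j\in B_{3Q}$ for some $i\ne j$ is at most
$$\frac{9Q^2\alpha^2k^{4Q}}{n^2}\le\frac{Q\alpha}n\cdot\frac{9Q}{k^{4Q}}\le\frac{Q\alpha}n,\tag{4}$$
because $n\ge\alpha k^{8Q}$.

Now fix $i$, and fix all $Y_j$ with $j\ne i$ at values outside $B_{3Q}$. Consider a second experiment on the disjoint union of $G$ and a separate copy of $T'$. The $i$th node query returns a given $x\in T'$, and the others return the fixed nodes $Y_j\in G$. Lists are ordered at random, and each newly seen node receives a uniform unused name from the same set of $n$ names. Let $p(x,y)$ be the probability that the output lies in the separate copy of $T'$, over the vertex $y\in T$.

For $x\in B_Q$, compare this with the real experiment conditioned on $Y_i=x$. In the real experiment, nodes reached from $x$ lie in $B_{2Q-1}$, where $G$ and $T'$ have the same adjacency lists. Nodes reached from the other $Y_j$ lie outside $B_{2Q}$. These two sets are disjoint and have no edges between them. The experiments can therefore be coupled to give identical transcripts, and the real output lies in $B_0$ with probability $p(x,o)$.

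The second experiment is invariant under automorphisms of $T$ and permutations of the copies of each vertex. So $p(x,y)=\varphi(\operatorname{dist}(\bar x,y))$ for some function $\varphi$, where $\bar x$ is the vertex under $x$. There is only one output, so $\sum_{y\in T}\varphi(\operatorname{dist}(o,y))\le1$. Consequently
$$\frac1n\sum_{x\in B_Q}p(x,o)\le\frac\alpha n\sum_{y\in T}\varphi(\operatorname{dist}(y,o))\le\frac\alpha n.$$
Average over the other $Y_j$, sum over $i$, and add (4). □

**Lemma 9.** *A pointwise accurate sampler has $\ln(1+M)\le10Q\ln k$. A TV accurate sampler has $\min\{\ln(1+M),\ln(1/\epsilon)\}\le10Q\ln k$.*

*Proof.* If $M<3k^{8Q}$, then $1+M\le k^{10Q}$ and both claims hold.

Otherwise, take $\lfloor M/(3k^{8Q})\rfloor$ disjoint copies of $T'[B_H]$ and pad. The copies have at most $\alpha M\le n/4$ nodes and at most $\alpha^2M=m$ edges. Orienting towards the roots shows that their arboricity is at most $\alpha$.

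Let $C$ be the union of the sets $B_0$, and let $\mu=\mathcal D_{\mathrm d,c}(C)$. Each $B_0$ has mass at least $\alpha kR/n\ge12Q\alpha/n$. Applying Lemma 8 to each copy, we find a naming and an ordering under which the output lies in $C$ with probability at most $\mu/6$. Then $q(C)\le\mu/3$, which rules out pointwise accuracy.

For TV accuracy, note that
$$\mu\ge\frac M{6k^{8Q}}\cdot\frac{\alpha kR}n=\frac{\theta k}{12k^{8Q}}\ge\frac\theta{4k^{8Q}}.$$
Thus $\epsilon\theta\ge2\mu/3$ forces $\epsilon\ge1/(6k^{8Q})\ge k^{-10Q}$. □

### 6.3 Switched edges

A tree deep enough to force error far below $1/M$ does not fit in the graph. For such errors we use the polynomial method. A sampler that is extremely accurate on graphs of low arboricity must remain accurate on a much denser graph with the same degrees, and on that graph accuracy is impossible.

**Lemma 10.** *Let $w=N/(600k^3)\ge1$. There is a simple graph $\Gamma$ with $N$ nodes and $kN$ edges in which every subgraph with at most $w$ edges has an acyclic orientation with out-degrees at most two.*

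*Proof.* Repeatedly deleting nodes of degree at most two gives such an orientation, unless we reach a subgraph of minimum degree at least three. Such a subgraph has $r$ nodes, with $4\le r\le w$, and at least $j=\lceil3r/2\rceil$ edges.

Choose $\Gamma$ uniformly among graphs with $N$ nodes and $kN$ edges. Any $j$ given edges are all present with probability at most $(3k/N)^j$. Since $ekr\le N$, the probability that some $r$ nodes span $j$ edges is at most
$$\Big(\frac{eN}r\Big)^r\Big(\frac{er^2}{2j}\cdot\frac{3k}N\Big)^j\le\Big(\frac{eN}r\Big)^r\Big(\frac{ekr}N\Big)^{3r/2}=\Big(\frac{e^5k^3r}N\Big)^{r/2}\le2^{-r}.$$
The sum over $r\ge4$ is less than one. □

**Lemma 11.** *If $\alpha\ge2$ and $Q\le(MR^5)^{1/6}/36$, then $\ln(1/\epsilon)\le17Q\ln k$ for either notion of accuracy.*

*Proof.* By (3) and the hypothesis, $1200Qk^5\le1200\cdot16^5Q^6/R^5\le M$. Put $N=\lfloor M/k^2\rfloor\ge M/(2k^2)$. Then $w=N/(600k^3)\ge Q$. Let $\Gamma$ be given by Lemma 10, with $J=kN$ edges.

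*The family.* For each edge $e=uv$ of $\Gamma$, introduce two new nodes $u_e,v_e$ and a bit $x_e$.

* If $x_e=0$, use the edges $uu_e$ and $vv_e$.
* If $x_e=1$, use the edges $uv$ and $u_ev_e$.

Take the $a$-fold blow-up, where $a=\lfloor\alpha/2\rfloor\ge\alpha/3$. The resulting gadget has $2a^2kN\le m$ edges. Its number of nodes is at most
$$3akN\le\frac{3\alpha M}{2k}=\frac{3nd}{4\alpha k}\le\frac{3n}{4Rk}\le\frac n{16Q}.\tag{5}$$
Pad it, in the same way for all $x\in\{0,1\}^J$, to obtain $G_x$. If $|x|\le w$, then before the blow-up the gadget has an acyclic orientation with out-degrees at most two. Hence $G_x\in\mathcal G(n,m,\alpha)$.

Degrees do not depend on $x$. So neither does $\mu=\mathcal D_{\mathrm d,c}(C)$, where $C$ consists of the $aN$ copies of nodes of $\Gamma$. We have
$$\mu\ge\frac{2a^2kN}{n(d+c)}\ge\frac\theta{18k}.\tag{6}$$

*The polynomial.* Order the adjacency lists in the gadget so that each position belongs to a fixed edge of $\Gamma$. The answer to any query then depends on at most one bit of $x$. Once the coins and the answers to node queries are fixed, the sampler is a decision tree of depth at most $Q$ in $x$. Therefore
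$$F(x)=\frac1\mu\Pr\nolimits_{G_x}[\text{output}\in C]-\Pr\nolimits_{G_x}[\text{no failure}]$$
is a polynomial of degree at most $Q$. For $|x|\le w$, accuracy and (6) give $|F(x)|\le18k\epsilon$.

At $x=\mathbf1$, the set $C$ is a union of components, so the output lies in $C$ with probability at most $QaN/n$. By (6) and (3), the first term of $F(\mathbf1)$ is at most $3Q/(2Rk)\le1/8$.

The executions on $G_{\mathbf0}$ and $G_{\mathbf1}$ agree unless a node query lands in the gadget. By (5), the probability of no failure on $G_{\mathbf 1}$ is thus at least $1/2-1/16$. It follows that $|F(\mathbf1)|\ge1/4$.

*Extrapolation.* Let $f$ be the polynomial from Theorem 1. Put $h=\lfloor w/Q\rfloor\ge1$, so that $w/2\le hQ\le w$. Then $|f|\le18k\epsilon$ at $0,h,\dots,Qh$. Lagrange interpolation at these points gives
$$\frac14\le|f(J)|\le18k\epsilon\sum_{i=0}^Q\frac{J^Q}{h^Q\,i!\,(Q-i)!}=18k\epsilon\,\frac{(2J/h)^Q}{Q!}\le18k\epsilon\Big(\frac{4eJ}w\Big)^Q.$$
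Finally, $4eJ/w=2400e\,k^4\le3^8k^4\le k^{12}$. Hence $1/\epsilon\le72k^{12Q+1}\le k^{17Q}$. □

### 6.4 Combining the bounds

*Proof of Theorem 6.* We first show that
$$L=O(Q\ln k).\tag{7}$$
In case (a), this follows from Lemma 9 and $\ln(1/\epsilon)\le A\ln(1+M)$.

In case (b), either $Q\ge\ln(1/\epsilon)$ or Lemma 11 applies. Both alternatives give $\ln(1/\epsilon)\le17Q\ln k$. This is (7) for TV accuracy, and adding Lemma 9 gives (7) for pointwise accuracy.

If $Q\ge L$, then $Q=\Omega(L/\ln(2+L/R))$ at once. Otherwise (3) gives $\ln k\le\ln(16L/R)\le5\ln(2+L/R)$, and (7) gives the same conclusion. Together with $Q\ge1$ and Lemma 7, this proves $Q=\Omega(\Phi)$. □

**Corollary 12.** *Fix $\epsilon\in(0,1/4]$. For every $c\ge0$, the optimal budget for pointwise $\epsilon$-accurate sampling on $n$-node trees, and on $n$-node connected planar graphs, is $\Theta(1+\log n/\log((2+c)\log n))$.*

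*Proof.* These graphs have arboricity at most three and $1\le d<6$, so Theorem 2 gives the upper bound.

For the lower bound, take $\alpha=1$ and $m=n-1$. Then $R\le1$, so (3) holds. If $3k^{8Q}\le n$, extend $T'[B_H]$ to an $n$-node tree by attaching a path to a leaf. By Lemma 8, under some naming and ordering the root has conditional probability at most $4Q/n$. Its correct probability is at least $kR/n\ge12Q/n$, a contradiction.

Hence $\ln n=O(Q\ln k)$, and we conclude as in the proof of Theorem 6. □

**Corollary 13.** *Assume (2) and $\alpha\ge2$. A sampler with $q=\mathcal D_{\mathrm d,c}$ exactly has budget greater than $(MR^5)^{1/6}/36$. For $\alpha=2$, $m=\lfloor n/2\rfloor$, and $c=O(1)$, this is $\Omega(n^{1/6})$.*

*Proof.* Otherwise Lemma 11 would apply for every $\epsilon>0$. □

## 7. CONCLUSIONS

We determined the rate limit needed to draw one sample from the smoothed degree distribution. Smoothing affects the answer only through the ratio $\alpha/(d+c)$, and the size of the graph affects it only through an additive term. The optimal sampler is the smoothed walk itself, stopped by a counter.

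Outside the two ranges of Theorem 6 we have not shown that the dependence on $\epsilon$ is optimal. For sufficiently small $\epsilon$ it cannot be, since rejection sampling is exact with a finite budget. We leave open the optimal budget for exact sampling, and whether forests are easier than graphs of arboricity two when $\epsilon$ is superpolynomially small.
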